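\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Minimum Age of Information in Energy Harvesting Networks of Arbitrary Topology with Large Batteries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends status updates to a destination over an arbitrary relay network with error-free links and fixed link delays. The nodes harvest energy according to independent Poisson processes, each transmission uses one energy packet, and scheduling and routing are centralized. We find the minimum long term average age of information with infinite batteries. We then show that the extra age caused by batteries of size proportional to $B$ is always $\Theta(1/B)$, $\Theta(1/B^2)$ or $e^{-\Theta(B)}$, and we determine which case holds. Outside a finite union of hyperplanes of harvesting rates, either the loss is exponentially small or the network acts as one combined node, whose battery is an explicit weighted sum of the individual batteries. In the latter case we obtain the exact constant of $1/B^2$. We also obtain the exact constant of $1/B$ when exactly two bottlenecks are tied. The model has no contention between links, but all results hold under half-duplex and interference constraints as well when harvesting is slow enough relative to the delays.
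\end{abstract}

\section{Introduction}

A sensor reports on a physical process to a remote destination through a network of relays. Every node runs on harvested energy and stores it in a finite battery. Routes differ in delay and share nodes, so an update sent on one route uses up energy that other routes need. We ask how small the average {\it age of information} at the destination can be made, and how much of it is due to the batteries being finite.

Age minimization over one energy harvesting link was introduced in \cite{yates,bacinoglu15}. For Poisson arrivals and zero service time, \cite{wu} finds the minimum age with an infinite battery and approaches it to within $O((\log B/B)^2)$ with a battery of size $B$. References \cite{aypu,bacinoglu19} prove that threshold policies are optimal for every $B$. Multi-hop and multi-path networks without energy harvesting are studied in \cite{bedewy,tripathi,liu}.

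The cost of finite storage has also been studied for other objectives. An inverse square law for power against delay appears in \cite{berry}, and \cite{neely} shows that convergence is much faster when the cost is piecewise linear. References \cite{srivastava,huang} bound the utility lost to finite batteries.

The closest work is that of Arafa and Ulukus \cite{au17,au19}, on one half-duplex relay with infinite batteries and hop delays $d$ and $\bar d$. In \cite{au17} they show that offline, the source should transmit {\it just in time} for the relay, so that the two act as one {\it combined node}. In \cite{au19} they show that the minimum online age under unit-rate Poisson arrivals is $\max\{\frac12+d+\bar d,\frac32(d+\bar d)\}$. These arguments use both the single route and the unlimited storage.

Here we find what becomes of the combined node when both assumptions are removed. We consider one source, one destination, independent Poisson arrivals with rates $\lambda_v$, a central controller, and links that do not contend. We first show that the minimum age with infinite batteries is
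\begin{align*}
\Phi(\lambda)=\max\Big\{\gamma-\sum_v\lambda_v\mu_v:~\mu\geq0,~\sum_{v\in P}\mu_v\geq\tfrac12(\gamma-d_P)_+^2\text{ for every route }P\Big\},
\end{align*}
where $d_P$ is the delay of $P$ and $\mu_v$ acts as a price for the energy of node $v$. With batteries of order $B$, the excess age is $\Theta(1/B)$ if the optimal prices are not unique, $e^{-\Theta(B)}$ if $\Phi$ is affine near $\lambda$, and $\Theta(1/B^2)$ otherwise (Theorem~\ref{thm_order}). All three cases occur.

We then identify the combined node (Theorem~\ref{thm_sharp}). It counts an energy packet of node $v$ with a weight $w_v$ derived from the prices. Its battery has size $K=\sum_v|w_v|B_v$, and its input has variance $\sigma^2=\sum_v\lambda_vw_v^2$ per unit time. For all rates in the $1/B^2$ case outside finitely many hyperplanes, the excess age is asymptotic to $\pi^2\sigma^4/(2\rho K^2)$ with an explicit $\rho$. When the optimal prices form a segment, it is asymptotic to $\sigma^2/(2K)$. The policies attaining these values forward every update just in time. If harvesting is slow enough, they keep at most one link busy and so respect half-duplex constraints. For example, the network of \cite{au19} with $d+\bar d<1$ and two batteries of size $B$ has minimum age $\frac12+d+\bar d+\frac{1+o(1)}{4B}$.

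Several ingredients have known antecedents. The waiting rule is of the threshold type found in \cite{yates,sun}. Pooling resources into a workload by means of dual variables comes from heavy traffic theory \cite{lopez}. The two scalar controls that we use, a tangent drift and reflection at two barriers, are known for Brownian motion \cite{ata,lifshits,harrison}. Our lower bounds use prices that depend on future arrivals, in the spirit of \cite{brown}. All facts needed about these ingredients are proved below.

\section{System Model and Problem Formulation}

The network is a finite directed graph. Let $V$ be the set of nodes other than the destination; it contains the source $s$. Each link has a fixed non-negative delay. A {\it route} $P$ is a simple path from $s$ to the destination, and $d_P$ is its total delay. The set of routes $\mathcal P$ is non-empty, and $d_{\min}$ and $d_{\max}$ are the smallest and largest route delays. For $y\in\mathbb R^V$, we write $y(P)$ for the sum of $y_v$ over the transmitting nodes of $P$, and $\bm1_P$ for the indicator vector of these nodes.

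Node $v$ harvests energy packets according to a Poisson process of rate $\lambda_v>0$, independently of the other nodes. Its battery is initially empty and holds $B_v=b_vB$ packets, where the $b_v$ are fixed positive integers. Packets arriving at a full battery are lost. We write $\bm B=(B_v)_{v\in V}$. Sending an update over a link costs the sender one packet at the start of the transmission. The source generates updates at will, and relays may hold, drop or duplicate them. Transmissions are error-free and do not obstruct each other. Half-duplex constraints are treated in Corollary~\ref{cor_hd}.

Let $U(t)$ be the largest generation time among the updates delivered by time $t$, or $0$ if there are none. The age is $a(t)\triangleq t-U(t)$. An {\it online} policy is a possibly randomized central controller that sees all energy arrivals causally. An {\it offline} policy knows them in advance. The problem is to find
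\begin{align}\label{opt_main}
A^*(B)\triangleq\inf_{\text{online policies}}~\limsup_{T\to\infty}\frac1T\,\E\int_0^Ta(t)\,dt .
\end{align}
All asymptotics are for $B\to\infty$ with the network, $\lambda$ and $(b_v)$ fixed. Positive constants $c$ and $C$ may depend on these data and may change from line to line.

\section{Solution Building Block:\\The Average Energy Problem}

We first study a deterministic problem in which node $v$ may spend energy at an average rate $\nu_v>0$. Call a pair $(\gamma,\mu)\in\mathbb R\times\mathbb R^V$ {\it feasible} if
\begin{align}\label{eq_feas}
\mu\geq0,\qquad\mu(P)\geq\tfrac12(\gamma-d_P)_+^2,\quad\forall P\in\mathcal P,
\end{align}
and define the convex function
\begin{align}\label{eq_phi}
\Phi(\nu)\triangleq\max\{\gamma-\nu\cdot\mu:(\gamma,\mu)\text{ feasible}\}.
\end{align}
Let $F(\nu)$ be the polytope of flows $f\in\mathbb R_+^{\mathcal P}$ with $\sum_Pf_P\bm1_P\leq\nu$. By linear programming duality \cite{schrijver}, $\Phi(\nu)=\max_\gamma\{\gamma-G(\gamma,\nu)\}$, where
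\begin{align}\label{eq_G}
G(\gamma,\nu)\triangleq\min\{\nu\cdot\mu:(\gamma,\mu)\text{ feasible}\}=\max_{f\in F(\nu)}\sum_P\tfrac12f_P(\gamma-d_P)_+^2 .
\end{align}

\begin{lemma}\label{lem_flow}
The optimal $\gamma$ in (\ref{eq_phi}), denoted $\gamma^*(\nu)$, is unique, exceeds $d_{\min}$, and is continuous in $\nu$. Let $X_P=(\gamma^*(\nu)-d_P)_+$. There is a flow $f(\nu)$, optimal in (\ref{eq_G}) at $\gamma^*(\nu)$ and supported on routes with $X_P>0$, such that
\begin{align}\label{eq_flow}
\sum_Pf_PX_P=1,\qquad\sum_Pf_P\big(\tfrac12X_P^2+X_Pd_P\big)=\Phi(\nu).
\end{align}
\end{lemma}

\begin{Proof}
The function $G$ is jointly continuous. For fixed $\nu$ it is the maximum of finitely many convex differentiable functions of $\gamma$, one for each vertex of $F(\nu)$. It lies between two positive multiples of $(\gamma-d_{\min})_+^2$, so maximizers of $\gamma-G$ exist, exceed $d_{\min}$, and are locally bounded in $\nu$. At any $\gamma>d_{\min}$, a function attaining the maximum is positive, hence strictly convex nearby. Therefore $G$ is strictly convex on $(d_{\min},\infty)$. This gives uniqueness, and continuity follows.

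At the maximizer, $1$ is a subgradient of $G(\cdot,\nu)$. Hence some convex combination $f$ of the optimal vertices satisfies $\sum_Pf_PX_P=1$. Set $f_P=0$ wherever $X_P=0$. Then $\Phi(\nu)=\sum_Pf_PX_P(\gamma^*(\nu)-\frac12X_P)$, which is the second identity.
\end{Proof}

The lemma describes a schedule. Route $P$ is used at rate $f_P$, and the source pauses for $X_P$ before each such update. The update then arrives when its predecessor has age $\gamma^*(\nu)$, whichever route it takes.

From now on $\gamma^*=\gamma^*(\lambda)$. The effect of finite batteries depends on the shape of $\Phi$ near $\lambda$.

\begin{definition}\label{def_types}
The rate vector $\lambda$ is a {\it corner} if the optimal $\mu$ in (\ref{eq_phi}) at $\nu=\lambda$ is not unique. It is {\it flat} if $\Phi$ is affine near $\lambda$. Otherwise it is {\it curved}.
\end{definition}

For every optimal $\mu$, the vector $-\mu$ is a subgradient of $\Phi$ at $\lambda$, so a corner is never flat. For exact constants we use {\it price curves}. These are families of feasible pairs
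\begin{align}\label{eq_curve}
\gamma_\eps=\gamma^*+\chi\eps,\qquad\mu_\eps=\mu^*+\eps w+\tfrac12\eps^2m,\qquad|\eps|<\eps_{\max},
\end{align}
with $\chi\in\{0,1\}$, in which each coordinate of $\mu_\eps$ is either always positive or always zero.

\begin{definition}\label{def_regular}
The vector $\lambda$ is {\it regular} if some price curve with $\chi=1$ contains an optimal pair for every $\nu$ near $\lambda$. It is a {\it simple corner} if its optimal price vectors form a segment with endpoints $\mu^0\neq\mu^1$. In that case we take $\chi=0$, $\mu^*=\frac12(\mu^0+\mu^1)$, $w=\mu^1-\mu^0$, $m=0$ and $\eps_{\max}=\frac12$. In both cases we set
\begin{align}\label{eq_params}
K\triangleq\sum_v|w_v|B_v,\qquad\sigma^2\triangleq\sum_v\lambda_vw_v^2,\qquad\rho\triangleq\lambda\cdot m .
\end{align}
\end{definition}

In both cases $\eps=0$ is optimal at $\lambda$, so $\lambda\cdot w=\chi$; also $w\neq0$. At a regular point, uniqueness of $\gamma^*$ gives $\rho>0$. Maximizing over $\eps$ then gives, for small $\delta$,
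\begin{align}\label{eq_local}
\Phi(\lambda+\delta)=\Phi(\lambda)-\mu^*\cdot\delta+\frac{(w\cdot\delta)^2}{2(\lambda+\delta)\cdot m}.
\end{align}
Thus regular points are curved, and the Hessian $ww^{\sf T}/\rho$ has rank one. The next lemma shows that, outside finitely many hyperplanes, no network has a Hessian of higher rank. This is why one combined node suffices.

\begin{lemma}\label{lem_cells}
(a) Outside a finite union of hyperplanes, every $\lambda$ is flat or regular.

(b) Fix any $\lambda$. For each small $\delta$ there is a price vector $\mu$, optimal at $\lambda$, with $\Phi(\lambda+\delta)=\Phi(\lambda)-\mu\cdot\delta+O(|\delta|^2)$.

(c) If $\lambda$ is curved, with optimal price vector $\mu^*$, then there are $w$ and $m$ with $\lambda\cdot w=1$ such that $(\gamma^*+\eps,\mu^*+\eps w+\frac12\eps^2m)$ is feasible for all small $\eps$ of one sign.
\end{lemma}

\begin{Proof}
The normals of the constraints on $\mu$ in (\ref{eq_feas}) do not depend on $\gamma$. A {\it basis} is a set of $|V|$ constraints with independent normals, and its {\it solution} is the $\mu$ that makes them tight. A basis solves the minimization in (\ref{eq_G}) if its solution is feasible and $\nu$ lies in the cone of its normals, and such a basis always exists \cite{schrijver}. Remove from the positive orthant all hyperplanes spanned by normals. On each remaining component, called a chamber, the cone condition for a given basis holds everywhere or nowhere.

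Between consecutive values of $d_P$, the solution of a basis and all its constraint slacks are polynomials in $\gamma$ of degree at most two. Cut $[d_{\min},\infty)$ at every $d_P$ and at the zeros of those slacks that are not identically zero. On each of the finitely many resulting open intervals $I$, every slack has constant sign. So for each chamber and each $I$, one basis is optimal throughout, and
\begin{align}\label{eq_piece}
G(\gamma,\nu)=\nu\cdot\mu^I(\gamma)
\end{align}
for a feasible quadratic curve $\mu^I$ whose coordinates are positive or identically zero on $I$. Feasibility and (\ref{eq_piece}) extend by continuity to the closures of $I$ and of the chamber.

Next remove the hyperplanes $\nu\cdot(\mu^I)'(\gamma)=1$, for all these curves and all endpoints $\gamma$ of $I$. Call the remaining components cells. On a cell, the one-sided derivatives of the concave function $\gamma-G(\gamma,\nu)$ at the cut points have constant non-zero signs. Hence there are two kinds of cells. In the first kind, $\gamma^*(\nu)$ stays at one cut point, a single pair is optimal throughout, and $\Phi$ is affine. In the second kind, $\gamma^*(\nu)$ stays in one interval $I$, and every point is regular with the curve $\mu^I$. This proves (a).

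Let $\lambda>0$ lie in the closure of a cell of the second kind, and expand $\mu^I(\gamma^*+\eps)$ as in (\ref{eq_curve}). By continuity, $\gamma^*$ is in the closure of $I$, the vector $\mu^I(\gamma^*)$ is optimal at $\lambda$, and $\lambda\cdot w=1$. Strict convexity of $G(\cdot,\lambda)$ gives $\lambda\cdot m>0$. So (\ref{eq_local}) holds for positive $\lambda+\delta$ in the closure of the cell. If $\lambda$ lies in the closure of a cell of the first kind, the pair of that cell is optimal at $\lambda$. The closures that contain $\lambda$ cover a neighborhood of it, which proves (b).

Finally, suppose the optimal $\mu$ is unique and all the cells adjacent to $\lambda$ are of the first kind. Their pairs then coincide, and $\lambda$ is flat. So a curved $\lambda$ is adjacent to a cell of the second kind, whose curve gives (c).
\end{Proof}

\section{General Network:\\Solution of Problem (\ref{opt_main})}

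We develop one tool for lower bounds and one family of policies, and then apply both. Throughout, $\Gamma\triangleq1+\max\{\gamma^*,d_{\max}\}$.

\subsection{Lower Bounds from Time-Varying Prices}

The following bound holds on every sample path, so the prices in it may depend on future arrivals.

\begin{lemma}\label{lem_path}
Let $\gamma(t)\leq\Gamma$ and $\mu(t)\geq0$ be piecewise constant. Suppose that for every $g\geq0$ there is a feasible pair $(\hat\gamma,\hat\mu)$ with $\gamma(t)\leq\hat\gamma$ and $\mu(t)\geq\hat\mu$ on $[g,g+\Gamma]$. Charge $\mu_v(t)$ for each transmission that node $v$ starts at time $t$, and let $\Pi(T)$ be the total charge in $[0,T)$. Then, under any policy,
\begin{align}\label{eq_path}
\int_0^Ta(t)\,dt\geq\int_0^T\gamma(t)\,dt-\Pi(T)-\tfrac12\Gamma^2+\int_0^T(a(t)-\gamma(t))_+\,dt .
\end{align}
\end{lemma}

\begin{Proof}
The claim is equivalent to $\int_0^T(\gamma(t)-a(t))_+dt\leq\Pi(T)+\frac12\Gamma^2$. Split this integral according to the value $g$ of $U(t)$. The part with $g=0$ is at most $\frac12\Gamma^2$. For $g>0$, the integrand vanishes after time $g+\Gamma$. So if this part is positive, the update generated at $g$ was delivered before $\min\{T,g+\Gamma\}$. The walk taken by its first delivered copy contains a route $P$, and the delivery was no earlier than $g+d_P$. The part is therefore at most
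\begin{align*}
\int_{g+d_P}^\infty(\hat\gamma-(t-g))_+\,dt=\tfrac12(\hat\gamma-d_P)_+^2\leq\hat\mu(P).
\end{align*}
Each node $v$ of $P$ sent this update during $[g,g+\Gamma]$ and before $T$, and was charged at least $\hat\mu_v$. Different updates use different transmissions, so summing over $g$ completes the proof.
\end{Proof}

We apply the lemma on blocks $[jL,(j+1)L)$, $j\geq0$, with $L>2\Gamma$. Let $N_j$ be the vector of energy arrivals in block $j$. Let $x_j$ be the vector of battery levels just before the block, minus $\bm B/2$. The energy spent in the block is at most $N_j+x_j-x_{j+1}$. If block $j$ has a price vector $\mu^{(j)}\geq0$ from a bounded set, summation by parts gives
\begin{align}\label{eq_parts}
\Pi(JL)\leq\sum_{j=0}^{J-1}\Big[\mu^{(j)}\cdot N_j+\big(\mu^{(j)}-\mu^{(j-1)}\big)\cdot x_j\Big]+O(B).
\end{align}
Here $\mu^{(-1)}$ is any vector from that set, and the last term is uniform in $J$.

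\subsection{A Just-in-Time Policy}

The policy keeps a virtual battery vector $z\in\mathbb R^V$. It is specified by a region $\mathcal G$ containing $\bm B/2$, and by a rate correction $\delta(z)$ on $\mathcal G$. We always take $\delta$ in a small fixed neighborhood of $0$, on which $\gamma^*(\lambda+\delta)\leq\Gamma$.

\begin{definition}[Battery Steering Policy]\label{def_policy}
Relays forward every update on reception. Time is divided into periods of two types.

In a {\it round}, let $\nu=\lambda+\delta(z)$, take $f$ and $X$ from Lemma~\ref{lem_flow}, and put $\tau\triangleq\Gamma(|\mathcal P|+1)$. Independently for each $P$, round $\tau f_P$ up or down to a random integer $n_P$ of mean $\tau f_P$. Send $n_P$ updates on each route $P$, in a fixed order, generating each of them $X_P$ time units after the previous update. With $N$ the energy arrivals during the round, add to $z$ the vector
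\begin{align}\label{eq_dz}
\Delta z=N-\sum_Pn_P\bm1_P-\tau\Big(\nu-\sum_Pf_P\bm1_P\Big).
\end{align}

In a {\it recharge}, wait at least $\Gamma$ time units and until each node $v$ has harvested $\lceil B_v/2\rceil+1$ packets. Then send one update on a fixed route and set $z=\bm B/2$.

The policy starts with a recharge. It then repeats {\it cycles}, each consisting of rounds until $z$ leaves $\mathcal G$, followed by a recharge.
\end{definition}

By (\ref{eq_flow}), the length $\ell=\sum_Pn_PX_P$ of a round has mean $\tau$, and $\Gamma\leq\ell\leq2\tau$. The number of updates in a period is bounded by a constant, which we denote by $q/2$. Hence $\Delta z$ has uniformly bounded exponential moments, and
\begin{align}\label{eq_drift}
\E[\Delta z\mid z]=-\tau\delta(z).
\end{align}
Let $M$ be the number of rounds in a cycle and $z_0,\dots,z_M$ its states. For a function $\phi$ of $z$, write $\langle\phi\rangle=\E\big[\sum_{k<M}\phi(z_k)\big]/\E M$. Fix a price vector $\mu^*$ optimal at $\lambda$, namely the one in Definition~\ref{def_regular} when that applies, and let
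\begin{align}
R(\delta)\triangleq\Phi(\lambda+\delta)-\Phi(\lambda)+\mu^*\cdot\delta\geq0 .
\end{align}

\begin{lemma}\label{lem_policy}
Let $B$ be large, and suppose that $q\leq z_v\leq B_v-q$ for all $v$ and all $z\in\mathcal G$. Then the policy never lacks energy, and
\begin{align}\label{eq_upper}
A^*(B)\leq\Phi(\lambda)+\langle R(\delta)\rangle+O\big(B^2/\sqrt{\E M}\big).
\end{align}
\end{lemma}

\begin{Proof}
Reserve the energy for a round when it starts, and for a recharge update when it is generated. Every period lasts longer than $d_{\max}$, so only the current and the previous period hold reservations. A node thus has at most $q$ reserved packets. We claim that the unreserved energy is at least $z$ whenever a round starts. This is true after a recharge. If it is true at the start of a round, the reservation can be made, since $z_v\geq q$. Each later arrival adds to the unreserved energy unless the battery is full, in which case the unreserved energy is at least $B_v-q$. The round therefore ends with at least $\min\{z_v+\Delta z_v,B_v-q\}$ unreserved packets at $v$. This proves the claim.

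Let update $i$ be generated at time $g_i$ and have route delay $d_i$. Put $g_0=0$ and $X_i=g_i-g_{i-1}$. Then $U(t)\geq\sum_iX_i\bm1\{g_i+d_i\leq t\}$, and $\frac12g_n^2=\sum_{i\leq n}X_i(g_n-g_i+\frac12X_i)$. Therefore
\begin{align*}
\int_0^{g_n}a(t)\,dt\leq\sum_{i\leq n}\big(\tfrac12X_i^2+X_id_i\big).
\end{align*}
Call the $i$th term the cost of update $i$. By (\ref{eq_flow}), a round has mean cost $\tau\Phi(\lambda+\delta)$. A recharge has mean cost $O(B^2)$.

The cycles are independent and identically distributed. For fixed $B$, each round leaves $\mathcal G$ with probability bounded away from zero, so $\E M<\infty$. By the renewal-reward theorem, the average age is at most the mean cost of a cycle divided by its mean length. The mean length is at least $\tau\E M$. By (\ref{eq_drift}), the mean cost is
\begin{align*}
\tau\,\E M\,\big(\Phi(\lambda)+\langle R(\delta)\rangle\big)+\mu^*\cdot\E[z_M-z_0]+O(B^2).
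\end{align*}
Finally, $|z_{M-1}-z_0|=O(B)$, and $\E|z_M-z_{M-1}|\leq\big(\E\sum_{k<M}|z_{k+1}-z_k|^2\big)^{1/2}=O(\sqrt{\E M})$. This gives (\ref{eq_upper}).
\end{Proof}

To evaluate (\ref{eq_upper}), we follow linear functions $Y$ of $z-\bm B/2$ whose coefficients do not depend on $B$. We say that $Y$ is {\it steered by} an odd non-decreasing function $\psi$ if $\E[\Delta Y\mid z]=-\tau\psi(Y)$ on $\mathcal G$.

\begin{lemma}\label{lem_drift}
(a) Let $\mathcal G=\{z:|Y_i|\leq r_i\text{ for all }i\}$ for a fixed finite family $(Y_i)$. Suppose $Y_i$ is steered by $\psi_i$ and $\psi_i(r_i')\geq\eta_i$, where $0<r_i'<r_i$ and $0<\eta_i\leq1$. Then $\E M\geq c\exp\big(c\min_i\eta_i(r_i-r_i')\big)$.

Next, let $Y$ be steered by $\psi$, with $\E[(\Delta Y)^2\mid z]\leq\tau\bar\sigma^2$ on $\mathcal G$ for a constant $\bar\sigma$. Let $\eta=B^{-3/4}$, $r'=\Theta(B)$ and $\omega=\pi/(2r')$.

(b) {\rm(Tangent rule)} Let $\psi(y)=\min\{\bar\sigma^2\omega\tan(\omega y),\eta\}$ for $0\leq y<r'$, and $\psi(y)=\eta$ for $y\geq r'$. Then $\langle\psi(Y)^2\rangle\leq\bar\sigma^4\omega^2+O(B^{-9/4})$.

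(c) {\rm(Barrier rule)} Let $\psi(y)=0$ for $0\leq y<r'$, and $\psi(y)=\eta$ for $y\geq r'$. Then $\langle|\psi(Y)|\rangle\leq\bar\sigma^2/(2r')$.
\end{lemma}

\begin{Proof}
(a) Let $u_i=c\eta_i$ with $c$ small. If $Y_i\geq r_i'$, then $\E[e^{u_i\Delta Y_i}\mid z]\leq1-u_i\tau\eta_i+Cu_i^2\leq1$. If $Y_i<r_i'$, then $\E[e^{u_i(Y_i+\Delta Y_i-r_i)}\mid z]\leq Ce^{-u_i(r_i-r_i')}$. The same holds for $-Y_i$. Let $H=\sum_i\sum_\pm e^{u_i(\pm Y_i-r_i)}$ and $H_0=C\sum_ie^{-u_i(r_i-r_i')}$. Then $H$ starts below $H_0$, grows in expectation by at most $H_0$ per round, and is at least $1$ at $z_M$. Hence $1\leq H_0(1+\E M)\leq2H_0\E M$.

(b) Almost everywhere, $0\leq\psi'\leq\bar\sigma^2\omega^2+\psi^2/\bar\sigma^2=O(\eta^2)$. Consequently $\psi(y+t)^2\leq\psi(y)^2+C\eta^3|t|$. Let $H(y)=\int_0^y\psi$. Taylor's formula gives
\begin{align*}
\E[H(Y+\Delta Y)-H(Y)\mid z]&\leq-\tau\psi(Y)^2+\tfrac12\tau\bar\sigma^2\big(\bar\sigma^2\omega^2+\psi(Y)^2/\bar\sigma^2\big)+C\eta^3\\
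&=\tfrac12\tau\big(\bar\sigma^4\omega^2-\psi(Y)^2\big)+C\eta^3 .
\end{align*}
Sum over a cycle, and use that $H$ starts at zero and is non-negative.

(c) Argue in the same way with $H(y)=\frac12y^2$, whose mean increment is at most $-\tau r'|\psi(Y)|+\frac12\tau\bar\sigma^2$.
\end{Proof}

\subsection{The Three Regimes}

\begin{theorem}\label{thm_order}
For every network and every $\lambda>0$, the minimum age with infinite batteries is $\Phi(\lambda)$, and
\begin{align}
A^*(B)-\Phi(\lambda)=\begin{cases}\Theta(1/B),&\lambda\text{ is a corner},\\ \Theta(1/B^2),&\lambda\text{ is curved},\\ e^{-\Theta(B)},&\lambda\text{ is flat}.\end{cases}
\end{align}
The same statements hold if offline policies are allowed.
\end{theorem}

\begin{Proof}
{\it Upper bounds.} Let $Y_v=z_v-B_v/2$. Take $\delta_v$ to be the tangent rule applied to $Y_v$, with $r_v'=B_v/2-2B^{7/8}$ and a large constant $\bar\sigma$. Define $\mathcal G$ by $|Y_v|\leq B_v/2-B^{7/8}$. Lemma~\ref{lem_drift} gives $\E M\geq c\exp(cB^{1/8})$ and $\langle|\delta|^2\rangle=O(B^{-2})$, and hence $\langle|\delta|\rangle=O(B^{-1})$. By Lemma~\ref{lem_cells}(b), $R(\delta)=O(|\delta|)$ always, and $R(\delta)=O(|\delta|^2)$ if the optimal prices are unique. Lemma~\ref{lem_policy} gives the first two upper bounds.

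If $\lambda$ is flat, take $\delta_v=\eta\operatorname{sgn}Y_v$ with a constant $\eta>0$ so small that $R(\delta)=0$. With $r_v=B_v/4$ and $r_v'=1$, we get $\E M\geq ce^{cB}$, which gives the third upper bound.

{\it Lower bounds.} We allow offline policies. Apply Lemma~\ref{lem_path} with the constant pair $(\gamma^*,\mu^*)$. Since $\E\,\Pi(T)\leq T\lambda\cdot\mu^*$, the average age is at least $\Phi(\lambda)$ for any battery size. With the upper bounds, this settles the infinite battery case.

With probability $e^{-\Theta(B)}$, the source harvests nothing in a given window of length $(B_s+1)(\Gamma+1)$. It then transmits at most $B_s$ times in the window, so it is silent during some interval of length $\Gamma+1$. In the last time unit of that interval, $a(t)\geq\Gamma\geq\gamma^*+1$. The last term of (\ref{eq_path}) therefore adds at least $e^{-CB}$ to the average age. This settles the flat case.

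For the other cases, take an optimal pair $(\gamma^*,\mu^0)$ and a feasible pair $(\gamma^1,\mu^1)$ with $\gamma^1\leq\Gamma$. Let
\begin{align*}
Z_j=(\gamma^1-\gamma^*)L-(\mu^1-\mu^0)\cdot N_j .
\end{align*}
In block $j$, use the second pair if $Z_j>0$ and the first pair otherwise. Within distance $\Gamma$ of a block boundary, raise $\mu(t)$ to the coordinatewise maximum of $\mu^0$ and $\mu^1$. This maximum is feasible together with $\max\{\gamma^*,\gamma^1\}$, so Lemma~\ref{lem_path} applies. A node spends $O(B)$ packets in expectation in each such zone, so raising the prices adds $O(B|\mu^1-\mu^0|)$ per block to the mean charge. By (\ref{eq_path}) and (\ref{eq_parts}), every policy has average age at least
\begin{align}\label{eq_two}
\Phi(\lambda)+\frac{\E(Z_0)_+-CB|\mu^1-\mu^0|}{L},
\end{align}
where $C$ does not depend on $L$ or on the two pairs.

At a corner, take two distinct optimal pairs. Then $Z_0$ has mean zero, and the central limit theorem gives $\E(Z_0)_+\geq c\sqrt L$ for large $L$. Taking $L$ to be a large constant times $B^2$ makes the last term of (\ref{eq_two}) at least $c/B$.

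At a curved point, take the second pair from Lemma~\ref{lem_cells}(c) with $|\eps|=L^{-1/2}$. Then $|\mu^1-\mu^0|=O(L^{-1/2})$, and
\begin{align*}
Z_0=-\eps\,w\cdot(N_0-L\lambda)-m\cdot N_0/(2L)
\end{align*}
converges in law to a non-degenerate Gaussian variable. So $\E(Z_0)_+\geq c$ for large $L$. Taking $L$ to be a large constant times $B^2$ makes the last term of (\ref{eq_two}) at least $c/B^2$.
\end{Proof}

\subsection{The Combined Node}

The next theorem shows that the leading term of the loss depends on the batteries only through the single number $K$. By Lemma~\ref{lem_cells}(a), its first case covers every non-flat $\lambda$ outside a finite union of hyperplanes.

\begin{theorem}\label{thm_sharp}
Let $\lambda$ be regular or a simple corner, with $K$, $\sigma^2$ and $\rho$ as in (\ref{eq_params}). Then the online optimum satisfies $A^*(B)=\Phi(\lambda)+(1+o(1))\mathcal E$, where
\begin{align}
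\mathcal E=\begin{cases}\dfrac{\pi^2\sigma^4}{2\rho K^2},&\lambda\text{ is regular},\\[2ex]\dfrac{\sigma^2}{2K},&\lambda\text{ is a simple corner}.\end{cases}
\end{align}
\end{theorem}

\begin{Proof}
{\it Upper bound.} We steer the combined battery level and keep the individual levels aligned with it. Define
\begin{align*}
W=w\cdot(z-\bm B/2),\qquad p_v=\operatorname{sgn}(w_v)B_v/K,\qquad y=z-\bm B/2-Wp .
\end{align*}
Then $w\cdot p=1$ and $w\cdot y=0$. Fix $\bar\sigma>\sigma$ and let $r'=K/2-2B^{7/8}$. Let $\psi$ be the tangent rule if $\lambda$ is regular, and the barrier rule if it is a simple corner. Use
\begin{align*}
\delta(z)=\psi(W)\,p+B^{-3/2}y,\qquad\mathcal G=\big\{z:|W|\leq K/2-B^{7/8},~|y_v|\leq B^{4/5}\text{ for all }v\big\}.
\end{align*}
On $\mathcal G$ we have $|z_v-B_v/2|\leq B_v/2-cB^{7/8}$ for large $B$, so Lemma~\ref{lem_policy} applies. Also $|\delta|=O(B^{-7/10})$ and $w\cdot\delta=\psi(W)$. By (\ref{eq_drift}), $W$ is steered by $\psi$, and each $y_v$ is steered by $t\mapsto B^{-3/2}t$. Lemma~\ref{lem_drift}(a), with inner radius $\frac12B^{4/5}$ for each $y_v$, gives $\E M\geq c\exp(cB^{1/10})$.

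We now check that random routing adds no variance to $W$ in the limit. Since $\lambda\cdot w=\chi$, it follows from (\ref{eq_dz}) that, up to a term determined by $z$,
\begin{align*}
\Delta W=w\cdot(N-\ell\lambda)+\sum_Pn_P\big(\chi X_P-w(P)\big).
\end{align*}
Given the $n_P$, the first term has mean zero and variance $\ell\sigma^2$. Hence
\begin{align}\label{eq_var}
\operatorname{Var}(\Delta W\mid z)\leq\tau\sigma^2+\sum_P\min\{1,\tau f_P\}\big(\chi X_P-w(P)\big)^2 .
\end{align}
Suppose the constraint of $P$ is tight at $(\gamma^*,\mu^*)$. Its slack along the price curve is differentiable and is minimized at $\eps=0$, so $w(P)=\chi(\gamma^*-d_P)_+$. Thus $\chi X_P-w(P)\to0$ as $\delta\to0$. Suppose instead that it is not tight. Every limit point of $f(\lambda+\delta)$ as $\delta\to0$ is optimal in (\ref{eq_G}) at $(\gamma^*,\lambda)$, so $f_P\to0$ by complementary slackness. The sum in (\ref{eq_var}) therefore vanishes uniformly on $\mathcal G$, and so does $\E[\Delta W\mid z]$. We conclude that $\E[(\Delta W)^2\mid z]\leq\tau\bar\sigma^2$ for large $B$.

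At a regular point, (\ref{eq_local}) and Lemma~\ref{lem_drift}(b) give $\langle R\rangle\leq(1+o(1))\pi^2\bar\sigma^4/(2\rho K^2)$. At a simple corner, Lemma~\ref{lem_cells}(b) gives $R(\delta)\leq\frac12|w\cdot\delta|+O(B^{-7/5})$, and Lemma~\ref{lem_drift}(c) gives $\langle R\rangle\leq(1+o(1))\bar\sigma^2/(2K)$. Apply (\ref{eq_upper}) and let $\bar\sigma\downarrow\sigma$.

{\it Lower bound.} We move along the price curve in response to the energy arrivals alone, so that the same prices serve against every policy. Fix $\theta\in(0,1)$ and define
\begin{align}\label{eq_alpha}
\beta=\theta^2\mathcal E,\qquad\alpha(\eps)=\frac{2\beta+\rho\eps^2}{\sigma^2},\qquad\Psi''=\frac1\alpha,\quad\Psi(0)=\Psi'(0)=0 .
\end{align}
The function $\Psi$ is even and convex. Let $h>0$ solve $\Psi'(h)=K/(2\sqrt\theta)$. At a regular point,
\begin{align*}
\Psi'(\eps)=\frac{K}{\theta\pi}\arctan\frac{\rho K\eps}{\theta\pi\sigma^2},\qquad h=\frac{\theta\pi\sigma^2}{\rho K}\tan\frac{\pi\sqrt\theta}{2}=\Theta(1/B).
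\end{align*}
At a simple corner, $\rho=0$, $\Psi'(\eps)=K\eps/\theta^2$ and $h=\theta^{3/2}/2$. In both cases $\sigma^2\alpha\leq C_\theta\beta$ on $[-h,h]$, where $C_\theta$ depends only on $\theta$.

Fix $\zeta>0$ and a block length $L$, to be chosen below independently of $B$. Let $\xi_j=w\cdot(N_j-L\lambda)$. Clipping $\xi_j$ at a large constant level and subtracting the mean gives a bounded variable $\hat\xi_j$ with
\begin{align}\label{eq_xi}
\E\hat\xi_j=0,\qquad\E\hat\xi_j^2\leq\sigma^2L,\qquad\E[\xi_j\hat\xi_j]\geq(1-\zeta)\sigma^2L .
\end{align}
Let $\eps_{-1}=0$. Given $\eps_{j-1}$, let $e_j$ be its nearest point in $[-h,h]$, and set
\begin{align*}
\eps_j=e_j-\alpha(e_j)\hat\xi_j,\qquad D_j=|\eps_j-\eps_{j-1}| .
\end{align*}
Block $j$ uses the pair $(\gamma_{\eps_j},\mu_{\eps_j})$, which depends on the arrivals of that same block. We have $D_j=O(\beta)$ and $|\eps_j|\leq h+O(\beta)$. So for large $B$, $|\eps_j|\leq\theta\eps_{\max}$ and $\gamma_{\eps_j}\leq\Gamma$.

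We first adjust the prices near block boundaries. On $|\eps|\leq\theta\eps_{\max}$, the non-zero coordinates of $\mu_\eps$ are bounded away from zero. Hence both $\mu_{\eps_{j-1}}$ and $\mu_{\eps_j}$ are at least $(1-C_1D_j)\mu_{\eps_j}$, where $C_1$ does not depend on $L$, $\zeta$ or $B$. If $(\gamma,\mu)$ is feasible, $\gamma\leq\Gamma$ and $0\leq\kappa\leq1$, then $(\gamma-\kappa\Gamma,(1-\kappa)\mu)$ is feasible, because $(\gamma-\kappa\Gamma-d_P)_+\leq(1-\kappa)(\gamma-d_P)_+$. Lemma~\ref{lem_path} therefore applies once we lower $\gamma(t)$ by $(1+C_1\Gamma)D_j$ within distance $\Gamma$ of $jL$. This reduces $\int\gamma$ by at most $C_2D_j$, where $C_2=2\Gamma(1+C_1\Gamma)$. We choose $L>\max\{2\Gamma,(C_2/(\zeta\sigma))^2\}$.

By (\ref{eq_path}) and (\ref{eq_parts}), $\int_0^{JL}a(t)\,dt\geq\sum_{j<J}Q_j-O(B)$, where
\begin{align}\label{eq_Q}
Q_j=L\gamma^*-\mu^*\cdot N_j-\eps_j\xi_j-\tfrac12\eps_j^2\,m\cdot N_j-(\mu_{\eps_j}-\mu_{\eps_{j-1}})\cdot x_j-C_2D_j .
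\end{align}
Let $\E_j$ denote expectation given the history before time $jL$. For an online policy, this history determines $x_j$ and $e_j$ and is independent of $N_j$. Write $e=e_j$ and $\alpha=\alpha(e_j)$. Then (\ref{eq_xi}) gives
\begin{align}
\E_j\big[L\gamma^*-\mu^*\cdot N_j-\eps_j\xi_j\big]&\geq L\Phi(\lambda)+(1-\zeta)\alpha\sigma^2L,\label{eq_a}\\
\E_j\big[\tfrac12\eps_j^2\,m\cdot N_j\big]&=\tfrac12\rho Le^2+o(\beta),\label{eq_b}\\
\E_j[\mu_{\eps_j}-\mu_e]\cdot x_j&=\tfrac12\alpha^2\,\E[\hat\xi_j^2]\,m\cdot x_j=o(\beta),\label{eq_c}\\
C_2\,\E_j|\eps_j-e|&\leq C_2\alpha\sigma\sqrt L\leq\zeta\alpha\sigma^2L,\label{eq_d}\\
\E_j\Psi(\eps_j)-\Psi(e)&\leq\tfrac12\alpha\sigma^2L+o(\beta).\label{eq_e}
\end{align}
The three error terms are uniform over $j$, sample paths and policies. At a simple corner they are zero. At a regular point they are $O(B^{-3})$, since $e=O(B^{-1})$, $\alpha=O(B^{-2})$, $x_j=O(B)$ and $\Psi'''=O(B^3)$.

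It remains to pay for the step from $\eps_{j-1}$ to $e$. We have $|w\cdot x_j|\leq K/2$, and $|\eps\,m\cdot x_j|=O(1)$ for $\eps$ between these two points. So for large $B$,
\begin{align}\label{eq_f}
(\mu_e-\mu_{\eps_{j-1}})\cdot x_j+C_2|e-\eps_{j-1}|\leq\frac{K}{2\sqrt\theta}|e-\eps_{j-1}|\leq\Psi(\eps_{j-1})-\Psi(e),
\end{align}
where the last step uses convexity and the definition of $h$. Substituting (\ref{eq_a})--(\ref{eq_f}) in (\ref{eq_Q}) yields
\begin{align*}
\E_jQ_j\geq L\Big(\Phi(\lambda)+\tfrac12(\alpha\sigma^2-\rho e^2)-2\zeta\alpha\sigma^2\Big)+\E_j\Psi(\eps_j)-\Psi(\eps_{j-1})-o(\beta).
\end{align*}
By (\ref{eq_alpha}), $\frac12(\alpha\sigma^2-\rho e^2)=\beta$ for every $e$. The terms in $\Psi$ telescope. Taking expectations and letting $J\to\infty$, we obtain
\begin{align*}
A^*(B)\geq\Phi(\lambda)+\theta^2\mathcal E\,\big(1-2\zeta C_\theta-o(1)\big).
\end{align*}
Let $B\to\infty$, then $\zeta\to0$, and then $\theta\to1$.
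\end{Proof}

The lower bounds allow relays to hold updates, while the policies never do so. Thus forwarding just in time, as in \cite{au17}, attains the orders in Theorem~\ref{thm_order} and the constants in Theorem~\ref{thm_sharp}. At a regular point the weights have a simple meaning. An update on a tight route $P$ costs $w(P)=(\gamma^*-d_P)_+$ units of combined energy, which is the length of the pause before it. So the combined battery stores operating time.

We now restore the constraints of \cite{au17}. A {\it cut} is a set $S\subseteq V$ that meets every route. Write $\lambda(S)$ and $B(S)$ for the sums of $\lambda_v$ and $B_v$ over $S$, and let $\Lambda$ be the minimum of $\lambda(S)$ over all cuts.

\begin{corollary}\label{cor_hd}
Suppose $\gamma^*>2d_{\max}$, which holds in particular if $\Lambda(2d_{\max}-d_{\min})<1$. Then Theorems~\ref{thm_order} and \ref{thm_sharp} remain true under any service time, half-duplex or interference constraints that allow one link to be busy at a time.
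\end{corollary}

\begin{Proof}
Extra constraints preserve the lower bounds. For $\delta$ small enough, $\gamma^*(\lambda+\delta)>2d_{\max}$, so every pause in Definition~\ref{def_policy} exceeds $d_{\max}$. Each update is then delivered before the next is generated. For the sufficient condition, (\ref{eq_flow}) and $\sum_Pf_P\leq\Lambda$ give $\gamma^*\geq d_{\min}+1/\Lambda$.
\end{Proof}

\begin{corollary}\label{cor_cut}
Suppose all routes have the same delay $d_0\geq0$. Then $\Phi(\lambda)=d_0+1/(2\Lambda)$. If the minimum cut $S$ is unique, then
\begin{align}
A^*(B)-\Phi(\lambda)\sim\frac{\pi^2}{2\Lambda\,B(S)^2}.
\end{align}
Otherwise the difference is $\Theta(1/B)$. If there are exactly two minimum cuts $S$ and $S'$, with symmetric difference $S\triangle S'$, then
\begin{align}
A^*(B)-\Phi(\lambda)\sim\frac{\lambda(S\triangle S')}{4\Lambda^2\,B(S\triangle S')}.
\end{align}
\end{corollary}

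\begin{Proof}
By the max-flow min-cut theorem, the vertices of $\{y\geq0:y(P)\geq1~\forall P\}$ are the indicator vectors of the inclusion-minimal cuts. So $G(\gamma,\lambda)=\frac12\Lambda(\gamma-d_0)_+^2$ and $\gamma^*=d_0+1/\Lambda$. The optimal prices form the convex hull of the vectors $\bm1_S/(2\Lambda^2)$ over the minimum cuts $S$. A unique minimum cut stays minimum near $\lambda$, so $\lambda$ is then regular with $w=\bm1_S/\Lambda$ and $m=\bm1_S$. Several minimum cuts give a corner. Exactly two give a simple corner with $w=(\bm1_S-\bm1_{S'})/(2\Lambda^2)$. Substitute in Theorems~\ref{thm_order} and \ref{thm_sharp}.
\end{Proof}

\section{Numerical Results}

We evaluate the formulas on three networks with $B_v=B$ at every node. Each satisfies $\gamma^*>2d_{\max}$, so the values also hold with half-duplex relays.

The first is the two-hop network with $d+\bar d<1$. With unit rates, the source and the relay are both minimum cuts, and Corollary~\ref{cor_cut} gives $A^*(B)=\frac12+d+\bar d+\frac{1+o(1)}{4B}$. If either rate is raised to any fixed value above $1$, the limit is unchanged but the loss falls to $(1+o(1))\pi^2/(2B^2)$.

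The second is a diamond network. The route through relay $1$ has delay $0.1$, the route through relay $2$ has delay $0.3$, and $(\lambda_s,\lambda_1,\lambda_2)=(1,0.5,1)$. The optimal flow saturates relay $1$ and sends the remaining updates of the source through relay $2$. The prices are $\mu_s=\frac12(\gamma-0.3)^2$, $\mu_1=0.2\gamma-0.04$ and $\mu_2=0$. This is a regular point, with $\gamma^*=1.2$, $w=(0.9,0.2,0)$, $\rho=1$, $\sigma^2=0.83$ and $K=1.1B$. The limiting age is $0.695$, and the loss is asymptotically about $2.81/B^2$. The battery of relay $1$ is pooled with that of the source, although the source alone is the minimum cut.

The third is a bridge network with relays $1$ and $2$. The links from $s$ to $1$, from $1$ to $2$, and from $2$ to the destination have zero delay. The links from $s$ to $2$ and from $1$ to the destination have delay $\frac14$. The rates are $(\lambda_s,\lambda_1,\lambda_2)=(3,1,1)$. The pair given by $\gamma=(2+\sqrt2)/4$, $\mu_s=0$ and $\mu_1=\mu_2=\gamma^2/4$ makes all three routes tight. Send flow $u$ on the fast route, and flows $\nu_1-u$ and $\nu_2-u$ on the slow ones. At $\nu=\lambda$, the equation $\sum_Pf_PX_P=1$ has the solution $u=2-\sqrt2\in(0,1)$. It therefore has an admissible solution for all $\nu$ near $\lambda$, and the same pair stays optimal. So $\lambda$ is flat, with $\Phi(\lambda)\approx0.489$ and loss $e^{-\Theta(B)}$. This network absorbs energy fluctuations by trading one fast update for two slow ones, at a constant peak age.

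\section{Conclusions}

We found the minimum age of an arbitrary single-source, single-destination network with Poisson energy harvesting, fixed delays and infinite batteries, and the order of the loss from finite batteries at every rate vector. At regular points and simple corners, the leading term of the loss is that of one combined node, and just-in-time forwarding attains it. With half-duplex or interference constraints, the results are proved only when $\gamma^*>2d_{\max}$. The regime limited by service times, solved in \cite{au19} for two hops and infinite batteries, is not covered here. We have also not determined the exponent at flat points, or the leading constants at non-simple corners and at curved points that are not regular.

\end{document}
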